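# Boson peak and secondary peak in dilute Euclidean random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar vibrations of Poisson distributed particles in three dimensions, joined by Gaussian springs. We prove that, as the density tends to zero, this mechanically stable model has a Boson peak of diverging height deep inside the region of linear dispersion, and we compute its position, height and shape. The same peak appears in the dynamic structure factor as a secondary peak that does not move with the momentum. These statements concern integrated spectra. In a range of momenta above the Boson peak, and for all but a vanishing fraction of them, we also resolve the Brillouin line. It is a Lorentzian of width $\frac\pi2\omega^2g(\omega)$.

## I. Introduction

A glass carries sound like any other solid, but its spectrum departs from that of an elastic continuum at frequencies where sound waves are still well defined. Grigera *et al.* (2001) summarized the evidence from X-ray and neutron scattering in four observations:

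1. The dynamic structure factor $S(p,\omega)$ has a Brillouin peak whose position is linear in $p$.
2. Its width is usually fitted by $\Gamma\propto p^\alpha$, and both $\alpha=2$ and $\alpha=4$ have been proposed.
3. The density of states $g(\omega)$ exceeds the Debye law. The excess, called the Boson peak, lies where the dispersion is still linear.
4. Below the Brillouin frequency, $S(p,\omega)$ has a secondary peak, which takes over at large momenta.

They compared these facts with the simplest Euclidean random matrix (Mézard *et al.* 1999), which has scalar displacements, uncorrelated positions and Gaussian springs. At densities of order one they found no secondary peak, and attributed this to the absence of transverse modes and of positional correlations. They did find an excess of states, but rejected it as a Boson peak because it lies outside the linear region.

Three lines of work bear on the problem.

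- The resummed high-density expansion produces a Boson peak near a mechanical instability, and identifies it with the secondary peak (Grigera *et al.* 2002, 2003). For positive springs that instability is an artefact of the approximation. The predicted $p^2$ width cancels in perturbation theory, leaving the Rayleigh law $p^4$ (Ganter and Schirmacher 2010, Grigera *et al.* 2011). Simulations at moderate and high density place the excess of states where the dispersion saturates (Baumgärtel *et al.* 2024).

- Weakly bound particles give soft modes. For dilute networks with exponential springs, Amir *et al.* (2010, 2013) derived a non-Debye spectrum heuristically, and expected the Debye law to take over near the percolation frequency. This is the closest earlier work. On a lattice, Fontes and Mathieu (2006) proved that weak sites can change the exponent of the averaged return probability. Damping by resonant soft modes (Buchenau *et al.* 1992) and its description by a frequency dependent mass (Zhikov 2000) are also established ideas.

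- Homogenization gives a sound velocity at fixed density (Caputo *et al.* 2013, Faggionato 2020), with rates for springs of finite range (Armstrong and Venkatraman 2023). It takes the long wavelength limit first, so it does not see the Boson peak.

Here we prove that the same scalar Gaussian model displays features 1, 3 and 4 in the limit of low density. Neither an instability, nor transverse modes, nor correlations are needed. In part of the frequency range we also determine the width in feature 2. The main difficulty is to control sound waves uniformly while the contrast between the springs diverges, and in the presence of particles that resonate with them.

## II. Harmonic model

The particles form a Poisson process of density $\rho\le1$ in $\mathbb R^3$. The Hessian is
$$(Mw)(x)=\sum_{y\ne x} f(x-y)\,[w(x)-w(y)],\qquad f(x)=e^{-|x|^2/2}.$$
For $0\le p<\infty$ let $e_p(x)=e^{ipx_1}$. Let $e_\infty(x)$ be independent uniform phases.

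Form the Hessian of the particles in a large ball, take the averaged spectral measure of $e_p$, and divide by the mean number of particles. We call the thermodynamic limit $\mu_p$; its existence is checked in section IV. It is a probability measure in the variable $t=\omega^2$, and it gives the observables:

- The integrated density of states is $N(\lambda)=\mu_\infty([0,\lambda])$, and $g(\omega)\,d\omega=dN(\omega^2)$.
- The one-excitation structure factor at unit temperature is $S(p,\omega)\,d\omega=p^2\omega^{-2}\mu_p(d\omega^2)$.
- The resolvent is $G(p,z)=\int(t-z)^{-1}\mu_p(dt)$.

A spring of strength $\lambda$ has length $r(\lambda)=\sqrt{2\log(1/\lambda)}$. The natural frequency variable is
$$\theta(\lambda)=4\pi\rho\,r(\lambda),$$
which increases as the frequency decreases. A ball of radius $r(\lambda)$ is empty with probability
$$V(\lambda)=e^{-4\pi\rho\, r(\lambda)^3/3}=\lambda^{2\theta/3}.$$

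All limits are taken as $\lambda\to0$, with $\rho\le1$ depending on $\lambda$ in any way such that
$$\theta=\theta(\lambda)\ge\theta_0 ,\tag{1}$$
where $\theta_0>0$ is fixed and arbitrary. Fixed density is allowed. If $\theta$ stays bounded, then $\rho\to0$.

## III. Non perturbative results

The dispersion is linear throughout the region (1).

**Theorem 1.** *There are $c=c(\rho)>0$ and $\beta=\beta(\theta_0)>0$ such that, under (1), $c=\lambda^{o(1)}$ and, for small $\lambda$,*
$$\mu_p\big(|t-c^2p^2|>p^{2+\beta}\big)\le p^\beta\qquad(0<p\le\lambda^{1/4}).$$

The density of states is the sum of a Debye term and a term due to caged particles. With $\gamma$ Euler's constant and $\theta!$ the factorial of a real number, put
$$N_D(\lambda)=\frac{\lambda^{3/2}}{6\pi^2\rho c^3},\qquad N_c(\lambda)=\frac{e^{-\gamma\theta}}{\theta!}\,\lambda^{2\theta/3}.$$

**Theorem 2.** *Under (1), $N(\lambda)=(1+o(1))\,[N_D(\lambda)+N_c(\lambda)]$.*

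The second term dominates for $\theta<9/4$. In that whole range it also determines the structure factor away from the Brillouin peak.

**Theorem 3.** *Suppose $\theta\to\vartheta\in(0,9/4)$. Fix $0<s_1<s_2$, and suppose $c^2p^2/\lambda\to s_0\in(0,\infty]\setminus[s_1,s_2]$. Then*
$$\frac{\mu_p([s_1\lambda,s_2\lambda])}{N(\lambda)}\longrightarrow\int_{s_1}^{s_2}\frac{\vartheta s^{\vartheta-1}}{(1-s/s_0)^2}\,ds .$$

Martín-Mayor *et al.* (2001) observed that $\mu_p$ tends to the density of states as $p\to\infty$. The case $s_0=\infty$ shows that, in this frequency range, their relation already holds when $cp\gg\omega$.

**Theorem 4.** *Suppose $\theta\to\vartheta\in(0,3/4)$. Among the momenta with $\lambda\le c^2p^2\le2\lambda$ there is a set of relative Lebesgue measure $1-o(1)$ on which the following holds uniformly. For some $\omega_p=(1+o(1))cp$ and*
$$\Gamma(p)=\pi\vartheta\,cp\,N(c^2p^2),$$
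*the law of $2(\sqrt t-\omega_p)/\Gamma(p)$ under $\mu_p(dt)$ converges weakly to $dx/[\pi(1+x^2)]$.*

By Theorem 2 the coarse-grained density of states is $g(\omega)=2\vartheta N(\omega^2)/\omega$. The full width is therefore $\Gamma=\frac\pi2\omega^2g(\omega)$. Its local exponent is $\alpha=1+2\vartheta$, which equals $2$ at $\vartheta=1/2$.

**Corollary.** *Let $\rho\to0$, and put*
$$\omega_*=\exp\Big(-\frac{9}{256\pi^2\rho^2}\Big),\qquad I(\omega)=\frac{N(\omega^2)}{N_D(\omega^2)},\qquad \bar S(p,\omega)=\frac1\omega\int_\omega^{2\omega}S(p,\omega')\,d\omega'.$$

*(a) (Boson peak.) We have $I(\omega_*)=\omega_*^{-1+o(1)}$ and, uniformly in $s\in\mathbb R$,*
$$I(\omega_*e^{s/\rho})/I(\omega_*)\longrightarrow e^{-64\pi^2s^2/3}.$$

*(b) (Secondary peak.) If $p\ge\omega_*^{1-\epsilon}$ for a fixed $\epsilon>0$, then $\bar S(p,\omega_*e^{s/\rho})/\bar S(p,\omega_*)$ has the same limit, locally uniformly in $s$. The height $\bar S(p,\omega_*)$ is of order $p^2/\omega_*$.*

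*Proof.* We have $\log(1/\lambda)=\theta^2/(32\pi^2\rho^2)$, so $\omega_*$ corresponds to $\theta=3/2$. For $\theta\ge1/2$, Theorem 2 gives
$$I=(1+o(1))\Big(1+6\pi^2\rho c^3\,\frac{e^{-\gamma\theta}}{\theta!}\exp\frac{\frac32\theta^2-\frac23\theta^3}{32\pi^2\rho^2}\Big).$$
The cubic has its maximum $9/8$ at $\theta=3/2$, with second derivative $-3$. At the remaining, higher frequencies, the bound $N\le1$ gives an exponent with at most $3/8$ in the numerator. This proves (a).

For (b), Theorem 3 with $s_0=\infty$ gives $\bar S=(1+o(1))\,p^2\omega^{-3}N(\omega^2)\int_1^4\theta s^{\theta-2}ds$. ∎

By Theorem 1 the dispersion is linear up to $\omega_*^{\epsilon}$ for every $\epsilon>0$, far above the Boson peak. In that region the Brillouin peak of $\bar S$ has height of order $1/(c^3p)$. The secondary peak thus overtakes it at $p=\omega_*^{1/3+o(1)}$. The Debye law sets in only near $\omega_*^{9/4}$, far below the percolation frequency $\exp(-\mathrm{const}\cdot\rho^{-2/3})$.

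## IV. Backbone and cages

From now on $r=r(\lambda)$, so $\rho\ge\theta_0/(4\pi r)$. We write $X\lesssim Y$, or $X=O^*(Y)$, for $|X|\le\lambda^{-o(1)}Y$. In particular, powers of $r$ and of $e^{r^{3/2}}$ are $\lesssim1$. The symbol $O(\lambda^\infty)$ means smaller than every power of $\lambda$, and $\|\cdot\|_q$ is the $L^q$ norm over the disorder. Estimates are uniform in $\rho$ and $p$, and $K$ denotes a fixed constant.

### A. Regularization

Divide space into cubic *cells* of side $a\in[r^{3/4},2r^{3/4}]$. Group them into *blocks* $Q_j$, $j\in\mathbb Z^3$, of side $b=\lceil r^5\rceil a$ and centre $bj$. Let $|j|$ be the maximum norm, and let $Q_j^+$ be the union of the 27 blocks around $Q_j$.

We take $a=r^{3/4}$ if $p\le r^{-6}$ or $p=\infty$. Otherwise we choose $a$ so that $|e^{ipb}-1|\gtrsim1$. For all finite $p$, therefore,
$$|e^{ipb}-1|\gtrsim\min(p,1).\tag2$$

A block is *good* if

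- it has at most $r$ empty cells;
- no cell in it holds more than $2a^3$ particles;
- its number of particles differs from $\rho b^3$ by at most $\rho b^3/r$.

The first condition fails with probability at most $((b/a)^3e^{-\rho a^3})^r\le e^{-r^{9/4}/C}$. With Poisson tail bounds for the other two, a block is bad with probability $O(\lambda^\infty)$.

Replace the content of each bad block by an independent sample conditioned to be good, and delete the springs longer than $R=r^2$. The blocks remain independent and identically distributed, and now all of them are good.

**Lemma 1.** *Let $|z|\le1$ and $\eta=\operatorname{dist}(z,[0,\infty))>0$. In the regularized network,*
$$|(M-z)^{-1}(x,y)|\le2\eta^{-1}\exp(-r^{-C}\eta|x-y|).$$
*For $z=-\lambda$, the $\eta$ in the exponent can be replaced by $\sqrt\lambda$. If $\eta\ge\lambda^K$, regularization changes $G(p,z)$ by $O(\lambda^\infty)$, for any direction of the wave and any choice of $a$.*

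*Proof.* We use the Combes–Thomas argument. Conjugation by $e^{\mathbf k\cdot x}$, with $|\mathbf k|\le1/R$, changes $M$ by at most $r^C|\mathbf k|$ in norm. It changes the symmetric part by at most $r^C|\mathbf k|^2$. This gives both bounds, also in a finite ball. In particular $u=(M-z)^{-1}e_p$ is bounded by $(r/\eta)^C$.

In a large ball, take the function equal to $u$ in the good blocks and to zero on the original particles of the bad ones. Insert it in the original equation. If no bad block is within distance $R$ of $x$, the residual at $x$ is at most $(r/\eta)^C$ times the sum of the deleted springs at $x$. Otherwise it is at most $(r/\eta)^C(1+\sum_yf(x-y))$. Its mean square per particle is thus $O(\lambda^\infty)$. The original resolvent has norm at most $1/\eta$, and the claim follows. ∎

The regularized matrix is bounded, has finite range and has a periodic law. Its thermodynamic limit therefore exists, by convergence of moments. Letting $\lambda\to0$ at fixed $\rho$ and $z$ in the comparison above shows that $\mu_p$ exists too. No mass escapes, because first moments are bounded.

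We shall use the Helffer–Sjöstrand formula (Davies 1995). A smooth, compactly supported $F$ can be written as
$$F(t)=\int\frac{\tau(dz)}{t-z},\qquad \tau=\pi^{-1}\bar\partial\tilde F\,d^2z,\tag3$$
where $\tilde F$ is an almost analytic extension. The density of $\tau$ vanishes to infinite order on the real axis.

By (3) and Lemma 1, regularization changes $\int F\,d\mu_p$ by $O(\lambda^\infty)$ if $F$ is supported in $[-\frac12,\frac12]$ and its derivatives are bounded by powers of $1/\lambda$. We therefore work with the regularized network from now on.

### B. Geometry

The *backbone* $\mathcal B$ is the set of particles joined to infinity by springs of length at most $4a$. These springs have strength $\gtrsim1$, and they join all particles in touching cells.

The region $Q_j^+$ has at most $27r$ empty cells, and $rR\ll b$. So there is a cube $D_j$, concentric with $Q_j$ and of half side between $0.6b$ and $0.8b$, such that all cells within distance $R$ of $\partial D_j$ are occupied. We call these cells the *shell* of $D_j$. It can be chosen without looking at the content of $Q_j$. The surfaces $\partial D_j$ of adjacent blocks intersect, so the shells are connected to each other and lie in $\mathcal B$.

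A row of occupied cells crossing $Q_j$ in the first direction meets the shell of the next block, so it also lies in $\mathcal B$. All but $r$ rows of $Q_j$ are of this kind. Hence only a fraction $o(1)$ of the particles of each block lies outside $\mathcal B$, and every particle is within distance $R$ of $\mathcal B$. We pick a particle $x_j$ in such a row, by a fixed rule that looks only at $Q_j$.

Let $\mathcal C$ be the complement of $\mathcal B$. Its connected components, under all the remaining springs, are called *cages*. The cages meeting $Q_j$ lie in $D_j$ and are determined by the content of $Q_j^+$. Let $H$ be the restriction of the matrix $M$ to $\mathcal C$. It is a direct sum over cages of positive definite matrices of size at most $r^C$. Functions of $H$ act as zero on $\mathcal B$.

For a function $w$ on the particles, put
$$w_j=w(x_j),\qquad \nabla_jw=\max_{x,y\in\mathcal B\cap Q_j^+}|w(x)-w(y)|.$$
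Let $[w]_{k,j}$ be the average of $w_i$ over $|i-j|\le k$, and let $[w]_k=[w]_{k,0}$. Write $w=\hat w+w^\circ$, where $\hat w=w$ on $\mathcal B$ and $M\hat w=0$ on $\mathcal C$. Three facts hold in every configuration.

- **(G1)** On $Q_j$, and on the cages meeting it, $|\hat w-w_j|\le\nabla_jw$. This is the maximum principle.
- **(G2)** $(\nabla_jw)^2\lesssim\sum f(x-y)|w(x)-w(y)|^2$, summed over the $5^3$ blocks around $Q_j$. Indeed, each backbone particle is joined to the shell of its block, and the shells are joined to each other.
- **(G3)** For square summable $w$, we have $\|(w_j)\|_{\ell^6}^2+\sup_{\mathcal B}|w|^2\lesssim\sum\bar w\,Mw$. This follows from (G2) and the Sobolev inequality on $\mathbb Z^3$.

Call a random function *covariant* if it transforms like $e_p$ under translations by $b\mathbb Z^3$. For $p=\infty$ this means stationary, with the phases counted as part of the configuration. Covariant functions form a Hilbert space with
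$$\langle w,w'\rangle=\mathbb E\sum_{x\in Q_0}\bar w(x)w'(x)\Big/\mathbb E\,\#Q_0 .$$
We denote its norm by $\|\cdot\|$. Both $M$ and $H$ are self-adjoint on it, and $\mu_p$ is the spectral measure of $e_p$ for $M$. By (G2),
$$\|\nabla_0w\|_2^2\lesssim\langle w,Mw\rangle .\tag4$$

**Lemma 2.** *Fix $\epsilon\in(0,\frac12)$ and put $\ell=\lfloor\lambda^{-1/2+\epsilon}\rfloor$. Let $\chi$ be the uniform probability density on $[-\ell b,\ell b]^3$. If $w$ is covariant and $\langle w,Mw\rangle\le K\lambda\|w\|^2$, then*
$$\|w\|^2=(1+o(1))\big(\|w_0\|_2^2+\|w^\circ\|^2\big),\qquad\|1_{\mathcal C}\hat w\|=o(\|w\|).$$
*Up to $o(\|w\|)$ in $L^2$, $w_0$ equals $[w]_\ell$. It also equals $\rho^{-1}\sum_x\chi(x-y)w(x)$ to the same accuracy, for every $y\in Q_0$. If $p\le\lambda^{1/4}$, then $\langle e_p,w\rangle=\mathbb Ew_0+o(\|w\|)$.*

*Proof.* On $Q_j$ we have $w=w_j+w^\circ+O(\nabla_jw)$. For $|j|\le2\ell$, (4) gives
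$$\|w_j-w_0\|_2+\|\nabla_jw\|_2\le C\ell\|\nabla_0w\|_2\lesssim\lambda^\epsilon\|w\|.$$
Every block has $(1+o(1))\rho b^3$ particles, and $w^\circ$ lives on a fraction $o(1)$ of them. By Cauchy–Schwarz, the mean of $w^\circ$ over a block is $o(1)$ times its root mean square. Each assertion follows by inserting this decomposition. ∎

### C. The spectrum of the cages

Let $\nu_p$ be the spectral measure of $1_{\mathcal C}e_p$ for $H$. It counts the eigenvalues of the cages per particle, with weight $|\sum\varphi e_p|^2$ for the real normalized eigenvector $\varphi$. For $p=\infty$ the mean weight is one.

Let $\mathcal E_t$ be the event that a cage meeting $Q_0$ has an eigenvalue at most $t$. Put $\theta^*=\min(\theta,3)$.

**Lemma 3.** *(a) For $\lambda\le t\le1$,*
$$\nu_p([0,t])\lesssim\mathbb P(\mathcal E_t)\lesssim e^{-\theta^*r(t)^3/3r}\le\lambda^{2\theta^*/3}(t/\lambda)^{\theta^*}.$$
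*(b) Suppose $\theta\le3$. Then $\nu_p([0,t])\le CV(\lambda)(t/\lambda)^\theta$ for $\lambda\le t\le\lambda^{1/2}$. On $[0,K\lambda]$, the measure $\nu_p$ differs from $N_c(\lambda)\,d(t/\lambda)^\theta$ by $o(V(\lambda))$ in total variation.*

Part (b) rests on the fact that finite clusters in dense continuum percolation are mostly single points (Penrose 1991). We prove the version we need.

*Proof.* The last inequality in (a) is the convexity of $r(t)^3$ in $\log t$. Define $d$ by $e^{-d^2/2}=te^{\sqrt r}$. If $d$ is undefined or $d<4a$, then $r(t)^3/r\le Cr^{5/4}$ and (a) is trivial. Otherwise $r(t)^3-d^3\le3r^{3/2}$.

Consider a cage carrying a normalized function $w$ of energy at most $t$. Let $T$ be the set of its particles that are not joined to $\mathcal B$ by springs of length at most $d$. Summing along a path to $\mathcal B$ gives $|w|^2\le r^Ce^{-\sqrt r}$ off $T$. Hence $T$ is not empty.

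Every particle within distance $d$ of $T$ belongs to $T$. So the outward half balls of radius $d$ at the two extreme points of $T$, in any coordinate direction, are empty. By the Mecke formula, $Q_0^+$ contains such points with probability at most $r^Ce^{-4\pi\rho d^3/3}+O(\lambda^\infty)$. This proves (a).

For (b), note that $d\ge r/2$, and distinguish two cases.

*Case 1: $T$ has diameter at least $1$.* Choose a direction in which its extent is at least $1/\sqrt3$. The outward half ball at an extreme point in a second direction is also empty. It has volume at least $d^2/C$ in the slab between the first two half balls. This case therefore has probability at most $V(t)e^{-r/C}$, and is negligible.

*Case 2: $T$ has $n$ points and diameter less than $1$.* Every such $w$ is constant on $T$ up to $O(\sqrt t)$. The cage then has only one eigenvalue in $[0,t]$. Its eigenvector is $(1+o(1))n^{-1/2}$ on $T$, and its weight is at most $2n$.

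The energy bound implies that some $x\in T$ has $\sum_{y\notin T}f(x-y)\le2t$. This particle has $n-1$ neighbours within distance $1$, and no others within distance $r(2t)$. By the Mecke formula, the total weight per particle is at most
$$\sum_{n\ge1}2n\frac{(4\pi\rho/3)^{n-1}}{(n-1)!}V(2t)+O(\lambda^\infty)\le CV(t).$$
This gives the first claim of (b). The terms with $n\ge2$ contribute only $O(\rho V(t))$.

Now take $t=K\lambda$, and condition on a particle $x\in Q_0$ having no neighbour within distance $r(2t)$. With probability $1-o(1)$, every cell of $Q_0^+$ outside that ball is occupied. All other particles of $D_0$ then belong to $\mathcal B$, since they reach the shell by stepping diagonally from cell to cell away from $x$. Thus $\{x\}$ is a cage, with weight one and eigenvalue $\kappa=\sum_{y\neq x}f(x-y)$. It follows that on $[0,K\lambda]$ the measure $\nu_p$ equals the law of $\kappa$, up to $o(V(\lambda))$ in total variation.

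The terms of $\kappa$ form a Poisson process of intensity $\theta(t)\,dt/t$ on $[e^{-R^2/2},1]$. None of them exceeds $\lambda$ with probability $V(\lambda)$. Conditionally on this, the Laplace transform shows that $\kappa/\lambda$ is asymptotically the sum of a Poisson process of intensity $\theta\,ds/s$ on $(0,1)$. That sum has the generalized Dickman law, which is continuous and gives mass $e^{-\gamma\theta}/\theta!$ to $[0,1]$ (Arratia *et al.* 2003, chapter 4).

The same argument applies at $s\lambda$ for fixed $s>0$, and gives
$$\mathbb P(\kappa\le s\lambda)=(1+o(1))N_c(s\lambda)=(1+o(1))s^\theta N_c(\lambda).$$
Finally, the Mecke formula gives
$$t\,\mathbb P(\kappa\in dt)\ge\theta(t)\,\mathbb P(\kappa\le t-e^{-R^2/2})\,dt .$$
So the density is asymptotically at least the claimed one, and the total masses agree. This implies convergence in total variation. ∎

## V. Sound waves

In this section $|z|\le K\lambda$ and $\operatorname{dist}(z,[0,\infty))=\lambda^{1+o(1)}$. We put $u=(M-z)^{-1}e_p$ and $A=\mathbb Eu_0$, with $p\in[0,\infty]$. On the cages the equation for $u$ reads
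$$u^\circ=(H-z)^{-1}(e_p+z\hat u).\tag5$$

**Proposition 4.** *For every fixed $q<\infty$ and for $0\le k\le1/\lambda$,*
$$\|\nabla_0u\|_q\lesssim\lambda^{-1/2},\qquad \big\|[u]_k-\mathbb E[u]_k\big\|_q\lesssim(\lambda(k+1))^{-1/2}.$$

Closing a concentration estimate against a regularity estimate is a standard method (Gloria and Otto 2011, Josien and Otto 2022). The usual gain in regularity has an exponent that vanishes with the ellipticity, which would be useless here. We obtain a fixed exponent from the maximum principle.

*Proof.* The spectral theorem and (4) give $|A|\lesssim1/\lambda$ and $\|\nabla_0u\|_2\lesssim\lambda^{-1/2}$. Put
$$h_j=1+\lambda\max_{Q_j^+}|u|,\qquad X=\|\nabla_0u\|_q+\lambda^{-1/2}\|h_0\|_q .$$
Then $|Mu|\le Ch_j$ on $Q_j^+$, and $X$ is finite by Lemma 1. We may assume that $q$ is large.

*Step 1: fluctuations.* Write $Z=[u]_k=\sum\psi u$, where $\psi$ is the uniform probability on the particles $x_i$ with $|i|\le k$. With $v=(M-z)^{-1}\psi$, we also have $Z=\sum ve_p$.

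By (G3) and duality, the spectral measure $\sigma$ of $\psi$ satisfies $\int t^{-1}d\sigma\lesssim\|\psi\|_{\ell^{6/5}}^2\lesssim1/(k+1)$. Also $|t-z|\gtrsim t+\lambda$. Hence, in every configuration,
$$\sum_j(\nabla_jv)^2+\lambda\sum|v|^2+\sum\psi^2\lesssim\frac1{k+1}.\tag6$$

Resample the block $Q_j$, and mark the new quantities with a prime. The springs crossing $\partial D_j$ are unchanged, and their ends lie in both backbones. Green's identity outside $D=D_j$ gives
$$\begin{aligned}Z'-Z={}&\sum_{x\notin D,\ y\in D}f(x-y)\Big[(v(x)-v(y))(u'(x)-u'_j)-(v(x)-v_j)(u'(x)-u'(y))\Big]\\&+\sum_D\psi'\,(u'-u'_j)-\sum_Dv\,(e_p+zu'_j)+v_j\sum_DM'u' .\end{aligned}$$
Here we used that the flux of a function out of $D$ is the sum over $D$ of its image under the Hessian, and that $\sum_D\psi=\sum_D\psi'$. Consequently
$$|Z'-Z|\lesssim\nabla_ju'\,\big(\nabla_jv+\max_{Q_j^+}\psi\big)+h_j'\max_{Q_j^+}|v|.$$

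We use the following inequality of Boucheron *et al.* (2005). If $Z$ is a function of independent variables, $Z^{(j)}$ is obtained by resampling the $j$-th, and $q\ge2$, then
$$\|Z-\mathbb EZ\|_q\le C_q\Big\|\Big(\sum_j|Z^{(j)}-Z|^2\Big)^{1/2}\Big\|_q .$$
By Lemma 1, the blocks with $|j|>\lambda^{-2}$ contribute $O(\lambda^\infty)$. For each of the others, $(\nabla_ju',h_j')$ has the law of $(\nabla_0u,h_0)$. Taking the maximum over them costs a factor $C\lambda^{-6/q}$. With (6) we obtain
$$\big\|[u]_k-\mathbb E[u]_k\big\|_q\lesssim\lambda^{-6/q}(k+1)^{-1/2}X.\tag7$$

By (5) and (G1), $|u|\lesssim\lambda^{-1}+|u_j|+\nabla_ju$ on $Q_j$. So (7) with $k=0$ gives
$$\|h_0\|_q\lesssim1+\lambda^{1-6/q}X.\tag8$$

*Step 2: regularity.* Let $\ell\ge10$ and $1\le k\le\ell$. Let $\mathcal G_\ell$ be the root mean square of $\nabla_ju$ over $|j|\le\ell$, and let $h^*=\max_{|j|\le5\ell}h_j$. We claim that
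$$\nabla_0u\lesssim\ell^{4/3}\mathcal G_\ell+\ell^5h^*,\tag9$$
$$\mathcal G_\ell\lesssim\frac k\ell\,\mathcal G_{4\ell}+\frac1\ell\Big(\ell^{-3}\sum_{|j|\le3\ell}\big|[u]_{k,j}-A\big|^2\Big)^{1/2}+\ell^3h^*.\tag{10}$$

Let $\mathcal K$ be the Dirichlet Green function of $M$ in the blocks $|j|\le5\ell$. For $x\in\mathcal B$, the maximum principle and (G3) give $\mathcal K(x,y)\le\mathcal K(x,x)\lesssim1$. So $\mathcal KMu=O^*(\ell^3h^*)$ on $\mathcal B$. Apart from $h^*$, both claims involve only values on $\mathcal B$. After subtracting $\mathcal KMu$, it therefore suffices to prove them for $u$ harmonic in these blocks, with $h^*=0$.

For (9), put $y_j=|u_j-[u]_\ell|+\nabla_ju$. By (G1) this bounds $|u-[u]_\ell|$ on $Q_j$. By the maximum principle, each layer $|j|=n$ with $2\le n\le\ell$ contains a block with $y_j\ge\frac12\nabla_0u$. The Sobolev–Poincaré inequality in a lattice cube then gives
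$$\ell\,(\nabla_0u)^6\le C\sum_{|j|\le\ell}y_j^6\le C\Big(\sum_{|j|\le\ell}(\nabla_ju)^2\Big)^3\le C\ell^9\mathcal G_\ell^6 .$$

For (10), take a cutoff $\zeta$ with slope $O(1/\ell b)$, equal to one on the blocks $|j|\le2\ell$ and supported in the blocks $|j|<3\ell$. Since $u$ is harmonic, the energy of $\zeta(u-A)$ equals
$$\tfrac12\sum_{x,y} f(x-y)(\zeta(x)-\zeta(y))^2\,\mathrm{Re}\big[(u(x)-A)\overline{(u(y)-A)}\big].$$
By (G1) and (G2), this yields
$$\ell^3\mathcal G_\ell^2\lesssim\ell^{-2}\sum_{|j|\le3\ell}\big(|u_j-A|+\nabla_ju\big)^2 .$$
The root mean square of $u_j-[u]_{k,j}$ over $|j|\le3\ell$ is at most $Ck\,\mathcal G_{4\ell}$. This proves (10).

*Step 3: closing the estimate.* Take $\ell\approx\lambda^{-\epsilon}$ and $k\approx\ell^{9/10}$, and take $L^q$ norms in (10). By stationarity $\|\mathcal G_{4\ell}\|_q\le C\|\mathcal G_\ell\|_q$, so the first term is absorbed. For $|j|\le4\ell$ we have $|\mathbb Eu_j-A|\le C\ell\,\mathbb E\nabla_0u\lesssim\ell\lambda^{-1/2}$. Using (7) and then (9), we find
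$$\|\nabla_0u\|_q\lesssim\ell^{4/3}\lambda^{-1/2}+\ell^{-7/60}\lambda^{-6/q}X+\ell^6\|h_0\|_q .$$
Together with (8), this gives
$$X\lesssim\ell^6\lambda^{-1/2}+\lambda^{-6/q}\big(\ell^{-7/60}+\ell^6\lambda+\lambda^{1/2}\big)X .$$
For small $\epsilon$ and all sufficiently large $q$, the last term is absorbed. Since $\epsilon$ is arbitrary and $L^q$ norms increase with $q$, we get $X\lesssim\lambda^{-1/2}$ for every $q$. Then (7), with $q$ arbitrarily large, gives the second bound. ∎

We draw some consequences. For finite $p$, $\mathbb Eu_j=e^{ipbj_1}A$, and for $p=\infty$, $A=0$. By (2) and the Proposition,
$$|A|\min(p,1)\lesssim\lambda^{-1/2},\qquad\Big\|\max_{Q_0^+}|\hat u-Ae_p|\Big\|_q\lesssim\lambda^{-1/2}.\tag{11}$$
Then (5) gives $\|u^\circ\|^2\lesssim\lambda^{-2}\nu_p([0,\lambda^{1/2}])+\lambda^{-1}$. By Lemma 3(a), there is $\delta=\delta(\theta_0)\in(0,\frac18)$ such that
$$|G(p,z)-A|\le\|u-Ae_p\|\le\lambda^{-1+\delta}.\tag{12}$$

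**Proof of Theorem 1.** Take $z=-\lambda$ and $p\le\lambda^{1/4}$. The kernel $\lambda(M+\lambda)^{-1}$ is stochastic. Let $\xi$ be the first coordinate of its step from a typical particle. By Lemma 1,
$$\lambda G(p,-\lambda)=\mathbb E\cos p\xi,\qquad\mathbb E|\xi|^n\lesssim\lambda^{-n/2}.\tag{13}$$
Under $\mu_p$, the variable $\lambda t/(t+\lambda)$ therefore has mean $c_\lambda^2p^2+O^*(p^4/\lambda)$, where $c_\lambda^2=\frac12\lambda\,\mathbb E\xi^2\lesssim1$. By (12), its standard deviation is at most $\lambda^{1+\delta}$.

For $\frac14\lambda^{1+\delta/2}\le p^2\le\lambda^{1+\delta/2}$, Chebyshev's inequality now gives
$$\mu_p\big(|t/p^2-c_\lambda^2|>C\lambda^{\delta/4}\big)\le C\lambda^{\delta/2}.\tag{14}$$
This holds also for the original network, which does not depend on $\lambda$.

The ranges of $p$ for $\lambda$ and for $\lambda'\in[\lambda/2,\lambda]$ overlap, so $|c_\lambda^2-c_{\lambda'}^2|\le C\lambda^{\delta/4}$. Decreasing $\lambda$ at fixed $\rho$ preserves (1). Hence $c_\lambda^2=c(\rho)^2+O(\lambda^{\delta/4})$ for some $c(\rho)\ge0$, and $c\lesssim1$.

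Any $0<p\le\lambda^{1/4}$ is covered by (14) at some scale $\lambda'\le\lambda^{1/4}$, where (1) holds with $\theta_0/2$. This gives the concentration bound of the theorem.

Finally take $p^2=\lambda^{1-\epsilon}$, with $\epsilon$ small. By (11) and (12), $\lambda G(p,-\lambda)\to0$. The concentration bound then forces $c^2p^2\ge\lambda$, that is, $c^2\ge\lambda^\epsilon$. ∎

Put $E_p=c^2p^2$. Use Theorem 1 for $p\le\lambda^{1/4}$, and (11) for larger $p$. With (12), and after decreasing $\beta$, we obtain for all $p\in[0,\infty]$
$$G(p,z)=\frac1{E_p-z}+O(\lambda^{-1+\beta}),\qquad\Big\|\max_{Q_0^+}\Big|\hat u-\frac{e_p}{E_p-z}\Big|\Big\|_q\le\lambda^{-1+\beta}.\tag{15}$$

## VI. The Boson peak and the secondary peak

Let $F(t)=\phi(t/\lambda)$, with $\phi$ fixed, real, smooth and supported in $(-K/2,K/2)$. Put $w=F(M)e_p$, so that $\|w\|^2=\int F^2d\mu_p$.

By (3), $w=\int u(z)\,\tau(dz)$, where $\tau$ has total variation $O(\lambda)$ and lives in $|z|\le K\lambda$. By Lemma 1, the strip $|\mathrm{Im}\,z|\le\lambda^{1+\epsilon}$ contributes $O(\lambda^{10})$ pointwise. This holds for every fixed $\epsilon$, and hence when $\epsilon\to0$ slowly enough. We may thus integrate the estimates of section V against $\tau$.

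Let $P$ be the spectral projection of $H$ on $[0,K\lambda]$. Inserting (15) in (5) gives
$$Pw^\circ=P\,\Phi(H)e_p+\text{error},\qquad\Phi(t)=\frac{F(t)-F(E_p)}{1-t/E_p},$$
with $\Phi=F$ when $p=\infty$. On $Q_0$ the error is $O^*(\lambda^\beta)$ in every $L^q$, and it vanishes off the event $\mathcal E_{K\lambda}$. By Hölder's inequality and Lemma 3(a), its squared norm is $O(\lambda^{\beta+2\theta^*/3})$.

For the rest of $w^\circ$, iterate the identity $Hw^\circ=(Mw)^\circ+1_{\mathcal C}\widehat{Mw}$. Since $\|M^nw\|\le(K\lambda/2)^n\|w\|$, we get the convergent series
$$(1-P)w^\circ=\sum_{n\ge1}H^{-n}(1-P)\,1_{\mathcal C}\widehat{M^nw}.$$
Lemma 2 applies to each $M^nw$, so the sum has norm $o(\|w\|)$. Lemma 2, applied to $w$ itself, now gives
$$\int F^2d\mu_p=(1+o(1))\Big(\|w_0\|_2^2+\int_0^{K\lambda}\Phi^2d\nu_p\Big)+o(\lambda^{2\theta^*/3}).\tag{16}$$
It remains to compute the backbone term $\|w_0\|_2^2$. Errors $o(\|w\|^2)$ in it are absorbed on the left.

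**Proof of Theorem 2.** Take $p=\infty$. By Lemma 2 we may replace $w_0$ by $\rho^{-1}\sum_x\chi(x-y)w(x)$. Average its squared modulus over the phases, the positions and $y\in Q_0$, and write $\chi*\chi$ as a Fourier integral. The result is
$$\frac{1+o(1)}{\rho}\int\frac{d^3\mathbf p}{(2\pi)^3}\,|\hat\chi(\mathbf p)|^2\Big(\int F^2d\mu_{|\mathbf p|}+O(\lambda^\infty)\Big).$$
Here $\hat\chi$ is the Fourier transform, and we used Lemma 1 to restore rotation invariance.

By (3) and (15), the bracket equals $F(c^2\mathbf p^2)^2+O(\lambda^\beta)$. By Plancherel's theorem the error contributes $O^*(\lambda^\beta\ell^{-3})$. If $\epsilon<\beta/3$ this is $o(N_D)$, because $N_D=\lambda^{3/2+o(1)}$. In the main term, $\hat\chi=1+o(1)$. Hence
$$\int F^2dN=(1+o(1))\Big(\int F^2dN_D+\int F^2d\nu_\infty\Big)+o(N_D+N_c).$$

For $\theta\le3$, the cage term is given by Lemma 3(b). For $\theta>3$, both that term and $N_c$ are $O^*(\lambda^2)=o(N_D)$. Now approximate the indicator of $[0,1]$ from above and below by $\phi^2$ on $[0,\infty)$. ∎

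**Proof of Theorem 3.** Choose $\phi$ with $s_0\notin\operatorname{supp}\phi$, so that eventually $F(E_p)=0$. This time replace $w_0$ by $[w]_\ell$. By Proposition 4,
$$\operatorname{Var}[w]_\ell\lesssim\lambda/\ell\lesssim\lambda^{3/2-\epsilon}.$$
Since $\vartheta<9/4$, this is $o(N_c)$ for small $\epsilon$.

The mean of $[w]_\ell$ is at most $|\mathbb Ew_0|$ in modulus, and this is $o(\|w\|)$. Indeed, if $p>\lambda^{1/4}$, then (2) and (4) give $|\mathbb Ew_0|\lesssim\lambda^{1/4}\|w\|$. If $p\le\lambda^{1/4}$, use the last assertion of Lemma 2 together with
$$|\langle e_p,w\rangle|\le\|w\|\,\mu_p(\operatorname{supp}F)^{1/2}.$$
The last factor tends to zero by Theorem 1.

Thus (16) becomes
$$\int F^2d\mu_p=(1+o(1))\int\frac{F(t)^2}{(1-t/E_p)^2}\,\nu_p(dt)+o(N_c).$$
Apply Lemma 3(b), and note that $N=(1+o(1))N_c$ by Theorem 2. Approximating the indicator of $[s_1,s_2]$ by $\phi^2$ finishes the proof. ∎

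## VII. The width of the Brillouin peak

We now prove Theorem 4. Put $V=V(\lambda)$. Since $0<\vartheta<3/4$, we have $\lambda^{1/2-\epsilon}\le V\le\lambda^\epsilon$ for some $\epsilon>0$.

We need the resolvent at a distance of order $\lambda V$ from the spectrum, where section V does not apply. We reach it by pairing the unknown solution with the known one at $z=-\lambda$. Put
$$m_p(z)=\int\frac{\nu_p(dt)}{t-z},\qquad m=m_0 .$$

*Step 1: regular energies.* By Lemma 3, each of $\nu_0$ and $\nu_\infty$ is the sum of three parts:

- the smooth measure $N_c(\lambda)\,d(t/\lambda)^\theta$ on $[0,4\lambda]$;
- a signed measure of total variation $o(V)$;
- a positive measure on $(4\lambda,\infty)$, against which $1/t$ has integral $O(V/\lambda)$.

For the last bound, use $\theta<1$ with part (b) of the lemma up to $\lambda^{1/2}$, part (a) up to $1$, and the total mass beyond. The Cauchy transform of the third part is thus analytic and $O(V/\lambda)$ in $|z|\le3\lambda$, and real on the real axis.

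For the second part we use the weak type bound for nontangential maximal functions (Garnett 1981, chapters I and III). For a finite signed measure $\nu$ and an aperture $L$, it reads
$$\Big|\Big\{E\in\mathbb R:\sup_{|z-E|\le L\,\mathrm{Im}\,z}\Big|\int\frac{\nu(dt)}{t-z}\Big|>y\Big\}\Big|\le\frac{C_L\|\nu\|_{TV}}y .$$
Let $L\to\infty$ and $y\lambda/V\to0$ slowly.

It follows that all $E\in[\frac12\lambda,\frac52\lambda]$, outside a set of measure $o(\lambda)$, are *regular* in the following sense. For $z=E+\lambda V\zeta$, with $\zeta$ in any compact subset of the upper half plane,
$$z^2m(z)=\Delta(E)+i\pi\vartheta EN_c(E)+o(\lambda V),\qquad\int\frac{\nu_\infty(dt)}{|t-z|^2}=\frac{\mathrm{Im}\,m_\infty(z)}{\mathrm{Im}\,z}=O(\lambda^{-2}).\tag{17}$$
Here $\Delta(E)$ is real and $O(\lambda V)$.

*Step 2: averaging.* Fix such a $z$, put $\eta=\mathrm{Im}\,z$, and let $\lambda\le E_p\le2\lambda$. The weight of a cage eigenvector changes by $O^*(p)$ between momenta $0$ and $p$. So (17) and Cauchy–Schwarz give
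$$|m_p(z)-m(z)|+|m_p(-\lambda)-m(-\lambda)|\lesssim\lambda^{-1/2}.\tag{18}$$

For $u=(M-z)^{-1}e_p$ and $A=\mathbb Eu_0$, we use only the bounds from the spectral theorem and (4):
$$\|u\|\le1/\eta,\qquad|A|\lesssim1/\eta,\qquad\|\nabla_0u\|_2\lesssim\lambda^{1/2}/\eta .$$
Define
$$u^\sharp=Ae_p+B(H-z)^{-1}e_p,\qquad B=1+zA .$$
Let $y$ be covariant, with $|y|\lesssim1$, and suppose its values on $Q_0$ depend only on blocks within a bounded distance. We claim that
$$|\langle y,u-u^\sharp\rangle|\lesssim\lambda^{1/2}/\eta .\tag{19}$$

By (5), $u-u^\sharp=J(\hat u-Ae_p)$, where $J=1+z(H-z)^{-1}$. The function $J^*y$ is local in the same sense as $y$, and $\|J^*y\|\lesssim1$ by (17). On $Q_0$,
$$\hat u-Ae_p=(u_0-A)+O(\nabla_0u)+O(pb|A|).$$
The last two terms are bounded as required by Cauchy–Schwarz.

The first term gives the covariance of $u_0$ with $\Xi_0$, where $\Xi_j=\sum_{Q_j}J^*y$. After centring, $(\Xi_j)$ and $(u_j)$ are jointly stationary in the wide sense. Let $\Sigma_\Xi$ and $\Sigma_u$ be their spectral measures on $[-\pi,\pi]^3$. Since $\Xi$ has finite range of dependence, $\Sigma_\Xi$ has density at most $C\|\Xi_0\|_2^2$. The function $|\mathbf k|^{-2}$ is locally integrable in three dimensions, so
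$$|\mathrm{Cov}(\Xi_0,u_0)|^2\le\int|\mathbf k|^{-2}d\Sigma_\Xi\int|\mathbf k|^2d\Sigma_u\lesssim\|\nabla_0u\|_2^2 .$$
This proves (19).

*Step 3: the dispersion relation.* Mark the quantities at $-\lambda$ with a minus sign. By (5) and (11),
$$\|u_--u_-^\sharp\|\lesssim\lambda^{-1/2}.$$
With (18), this gives $G(p,-\lambda)=A_-+B_-m_-+O^*(\lambda^{-1/2})$, where $B_-=1-\lambda A_-$. Since $\lambda m_-=O(V)$, we can change $A_-$ by $O^*(\lambda^{-1/2})$ so that this relation is exact. The displayed bound still holds. Now $A_-$ is real, and of order $1/\lambda$ by (15).

Start from the resolvent identity
$$G(p,z)-G(p,-\lambda)=(z+\lambda)\langle u_-,u\rangle .$$
Replace $u_-$ by $u_-^\sharp$. Then replace $u$ by $u^\sharp$ on both sides, using (19) with $y=e_p$ and with $y=\lambda u_-^\sharp$. Finally apply (18). With $m=m(z)$, we find
$$A+Bm-A_--B_-m_-=(z+\lambda)(A_-A+A_-Bm+B_-Am_-)+B_-B(m-m_-)+O^*(\lambda^{1/2}/\eta).$$
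Substitute the values of $B$ and $B_-$, and divide by $A_-$. This gives
$$A\,\big[\tilde E(p)-z-z^2m(z)\big]=1+zm(z)+O^*(\lambda^{3/2}/\eta),\qquad\tilde E(p)=(1-\lambda m_-)\Big(\frac1{A_-}-\lambda\Big).$$

The right side is $1+o(1)$, because $\eta\gtrsim\lambda^{3/2-\epsilon}$. Also $G(p,z)=(1+o(1))A+o(1/\eta)$, by (18) and (19).

The number $\tilde E=\tilde E(p)$ is real and does not depend on $z$. If it is regular, we take $E=\tilde E$ in (17) and obtain
$$G(p,z)=\frac{1+o(1)}{\tilde E-\Delta(\tilde E)-i\pi\vartheta\tilde EN_c(\tilde E)-z}.\tag{20}$$

*Step 4: most momenta are regular.* On the interval $\frac12\lambda\le E_p\le3\lambda$, (15) gives $\tilde E(p)=c^2p^2+O(\lambda^{1+\beta})$, after decreasing $\beta$. Moreover,
$$A_-=\frac{G(p,-\lambda)-m_-}{1-\lambda m_-},$$
and $m_-$ does not depend on $p$. So (13) gives $|\tilde E''(p)|\lesssim1$.

Taylor's formula with step $\lambda^{(1+\beta)/2}$ then gives $\tilde E'(p)=(1+o(1))\,2c^2p$ for $\lambda\le E_p\le2\lambda$. Hence $\tilde E(p)$ is regular for all but a fraction $o(1)$ of these momenta.

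By Lemma 1, (20) holds also for the original network. It is the Stieltjes transform of a Lorentzian in $t$, with centre $\omega_p^2=\tilde E-\Delta(\tilde E)$ and half width $(1+o(1))\pi\vartheta E_pN(E_p)$. Convergence of the rescaled transforms implies weak convergence. Passing from $t$ to $\sqrt t$ divides the half width by $2cp$, which proves Theorem 4. ∎

## VIII. Conclusions and outlook

At low density, the scalar Gaussian model has a Boson peak in the strict sense: a large excess of states at frequencies where the dispersion is linear. The secondary peak of the structure factor is that same peak, seen at fixed momentum. Both come from single particles in large voids, which resonate with sound. The same particles set the Brillouin width for $\theta<3/4$. There a $p^2$ law appears as one value of a slowly drifting exponent.

The results have three limitations.

- The line shape is proved only for $\theta<3/4$, and only for most momenta. For $3/4\le\theta<9/4$, Theorem 3 gives the wings of a Lorentzian with the same width $\frac\pi2\omega^2g(\omega)$, but we have not resolved its centre. If the law persists, the local exponent is $\alpha=4$ at the Boson peak.
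- The peak is broad, with width of order $1/\rho$ in $\log\omega$. We make no claim that it survives at densities of order one, or that voids cause the Boson peak of real glasses.
- We do not decide whether the modes in the peak are localized.
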